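\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\aAD}{\alpha_{\mathrm{AD}}}

\title{A Trial-Step Proof of Convergence for Stochastic In-Face\\ Frank-Wolfe Methods in Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Frank-Wolfe steepest descent method of Grigas, Lobos, and Vermeersch handles non-convex problems in which only some of the variables are constrained. Their main theorem bounds the second moment of a modified Frank-Wolfe gap. We give a simpler proof, with the same assumptions and constants. The step that the method takes is compared with one trial step, chosen from the true gradient before the samples are drawn. The resulting bound is linear in the stochastic gradient, so its expectation can be read off. This replaces the whole passage from the sampled gap to the true gap in the original proof, including both of its applications of Jensen's inequality. The same trial step proves the block coordinate theorem with no further inequality.
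\end{abstract}

\section{Introduction}\label{sec:intro}
The Frank-Wolfe method \cite{fw} reaches its feasible region only through linear optimization, and it tends to produce sparse or low-rank iterates; see \cite{jaggi,survey} for background. Away steps \cite{gm} and more general in-face directions \cite{fgm} help to preserve this structure. With sparse neural networks in mind, Grigas, Lobos, and Vermeersch \cite{glv} brought these tools to the problem
\begin{equation}\label{poi}
F^* := \min_{x \in S,\ y \in \bbR^q} F(x,y) \ , \qquad F(x,y) := \bbE_{z \sim \calD}[f(x,y,z)] \ .
\end{equation}
Here $S \subseteq \bbR^p$ is compact and convex, and each $f(\cdot,\cdot,z)$ is differentiable but need not be convex. Either group of variables may be absent. Their method takes a Frank-Wolfe step in $x$, a steepest descent step in $y$, and optionally a second step in $x$ along an alternative direction. They show that $K$ iterations with batches of size $K$ bring the expected square of a modified Frank-Wolfe gap down to $O(1/K)$.

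The difficulty is that the directions and the step-sizes both depend on the current samples. The proof in \cite{glv} substitutes the step-sizes into a quadratic upper model of $F$. This produces squares of sampled gaps, which then have to be merged and related to the true gap. In this paper we use only that each step does at least as well, on a quadratic bound, as any competing step. We choose a competitor that does not depend on the current samples, and the squares of sampled gaps never arise. Section~\ref{sec:algorithm} states the method and the main theorem and compares the two proofs. Section~\ref{sec:block} treats block coordinate steps. The complete proofs are in the supplementary materials and rely on no cited result.

The algorithms and both theorems are those of \cite{glv}, which contains the only earlier proofs of them that we know. The closest precedent for our argument is the proof of Theorem~2 of Reddi et al.\ \cite{reddi}. It compares the sampled Frank-Wolfe direction with the true one, under a constant step-size, and bounds the first moment of the gap. Comparing an optimized step-size with a prescribed one is classical in Frank-Wolfe analysis (see, e.g., \cite{jaggi,bcfw}), and gap-dependent steps for deterministic non-convex problems are studied in \cite{lj}. It is also standard in stochastic approximation to absorb one noise term into a quadratic and to average out another against a fixed comparison point \cite{njls,lan}. Pethick et al.\ \cite{pethick} make explicit that steepest descent is a Frank-Wolfe ``short step'' with directions in a norm ball, a viewpoint that we use, and they analyze a stochastic short step with momentum. Related analyses of other algorithms include \cite{ghadimi,boosted} in the stochastic setting and \cite{flexible} in the deterministic block setting. Our contribution is to combine these known devices so that a single comparison, in both direction and step-size, yields the guarantees of \cite{glv}.

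\section{Stochastic Frank-Wolfe steepest descent via a trial step}\label{sec:algorithm}
We first recall the setting of \cite{glv}.

\medskip\noindent{\bf Notation.}
Write $w = (x,y)$ and $W := S \times \bbR^q$. Fix arbitrary norms $\|\cdot\|_X$ on $\bbR^p$ and $\|\cdot\|_Y$ on $\bbR^q$, and set $\|w\|^2 := \|x\|_X^2 + \|y\|_Y^2$. An asterisk marks a dual norm. The diameter $\diam(S)$ is measured in $\|\cdot\|_X$, and $B$ is the closed unit ball of $\|\cdot\|_Y$. We also put
\[
\kappa_1 := \max_{w \ne 0} \frac{\|w\|_2}{\|w\|} \ , \qquad \kappa_2 := \max_{w \ne 0} \frac{\|w\|}{\|w\|_2} \ , \qquad \kappa := \kappa_1\kappa_2 \ .
\]

\medskip\noindent{\bf Assumptions.}
There are constants $L, L_f, \bar C > 0$ and $\sigma \ge 0$ such that, for all $w, w' \in W$ and all $z$:
\begin{enumerate}
\item[(A1)] $\|\nabla F(w) - \nabla F(w')\|_* \le L\|w - w'\|$;
\item[(A2)] $\|\nabla_x f(w,z)\|_{X*} \le L_f$;
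\item[(A3)] $\bbE_{z \sim \calD}\big[\|\nabla f(w,z) - \nabla F(w)\|_*^2\big] \le \sigma^2$;
\item[(A4)] $\bar C \ge \max\{2L\,\diam(S)^2,\ L_f\,\diam(S)\}$, and $L$ and $\bar C$ are available to the algorithm.
\end{enumerate}
The constant $L$ is called $L_\nabla$ in \cite{glv}. We keep the conventions used throughout that paper: stochastic gradients are unbiased, i.e., $\bbE_{z \sim \calD}[\nabla f(w,z)] = \nabla F(w)$, batch sizes are deterministic, and the choices made by the algorithm are measurable.

\medskip\noindent{\bf Modified Frank-Wolfe gap.}
Stationarity is measured by the following function.
\begin{definition}[\cite{glv}]\label{def:gap}
Let $\theta := \sqrt{2L/\bar C}$. The modified Frank-Wolfe gap at $w = (x,y) \in W$ is
\[
G(w) := \theta \max_{x' \in S} \nabla_x F(w)^T(x - x') + \|\nabla_y F(w)\|_{Y*} \ .
\]
\end{definition}
The maximum over $S$ and the maximum defining the dual norm are both attained. Thus $-G(w)$ is a directional derivative:
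\begin{equation}\label{eq:u}
\nabla F(w)^Tu = -G(w) \quad \text{for some } u = (\theta u_x, u_y) \text{ with } u_x \in S - x \text{ and } u_y \in B \ .
\end{equation}
The vector $u$ will be the direction of the trial step.

\subsection{The FW-SD method and its computational guarantee}
Algorithm~\ref{alg} restates the stochastic Frank-Wolfe steepest descent (FW-SD) method. Its iterates stay in $W$. Indeed, (A2) and (A4) give $0 \le \hat g_k^T(x_k - \tilde x_k) \le L_f\,\diam(S) \le \bar C$, so that $\bar\alpha_k \in [0,1]$, and Step~(4.) is feasible by construction. In Step~(4.) we permit $\check g_k^Td_k = 0$, whereas \cite{glv} asks for a strict inequality.

\begin{algorithm}[ht]
\caption{Stochastic FW-SD method with optional alternative directions \cite{glv}}\label{alg}
Start from $w_0 = (x_0,y_0) \in W$. For $k = 0, 1, \ldots$, with $w_k = (x_k,y_k)$:
\begin{enumerate}
\item \emph{Sampling.} Let $v_k = (\hat g_k, \hat h_k)$ be the average of $\nabla f(w_k,z)$ over $b_k$ fresh i.i.d.\ samples $z \sim \calD$.
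\item \emph{Frank-Wolfe step.} Pick $\tilde x_k \in \arg\min_{x \in S} \hat g_k^Tx$ and set
\[
\bar x_k := x_k + \bar\alpha_k(\tilde x_k - x_k) \ , \qquad \bar\alpha_k := \hat g_k^T(x_k - \tilde x_k)/\bar C \ .
\]
\item \emph{Steepest descent step.} Pick $\tilde y_k \in \arg\max_{y \in B} \hat h_k^Ty$ and set
\[
y_{k+1} := y_k - \alpha_k\tilde y_k \ , \qquad \alpha_k := \|\hat h_k\|_{Y*}/(2L) \ , \qquad \bar w_k := (\bar x_k, y_{k+1}) \ .
\]
\item \emph{Alternative direction step.} If this option is off, set $x_{k+1} := \bar x_k$. If it is on, let $\check g_k$ be the average of $\nabla_x f(\bar w_k,z)$ over $b_k$ fresh i.i.d.\ samples. Pick $d_k$ with $A_k := -\check g_k^Td_k \ge 0$ and $\|d_k\|_X \le \diam(S)$, and set
\[
x_{k+1} := \bar x_k + \bar\beta_kd_k \ , \qquad \bar\beta_k := \max\{\beta \in [0, A_k/\bar C] : \bar x_k + \beta d_k \in S\} \ .
\]
\end{enumerate}
{\bf Output:} $\hat w_K := w_J$, where $J$ is uniform on $\{0, \ldots, K\}$ and independent of the iterates.
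\end{algorithm}

Set $\aAD := 2$ when alternative directions are on, and $\aAD := 1$ when they are off.

\begin{theorem}[Theorem 2.1 of \cite{glv}]\label{thm:main}
If (A1)--(A4) hold, then for every $K \ge 0$ the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\bbE[G(\hat w_K)^2] \ \le\ \frac{8L(F(w_0) - F^*)}{K+1} + \frac{4\aAD\kappa^2\sigma^2}{K+1}\sum_{k=0}^K \frac{1}{b_k} \ .
\end{equation}
\end{theorem}

\noindent{\bf Comparison with the original proof.}
Both proofs begin with standard smoothness and variance estimates and end with a telescoping sum. The work in between is to show that the step $s_k := \bar w_k - w_k$ has a model value $v_k^Ts_k + L\|s_k\|^2$ whose conditional mean is at most $-G(w_k)^2/(8L)$. In \cite{glv} this goes through the squares of the sampled gaps and takes four further inequalities:
\begin{enumerate}
\item[(i)] in the block setting, a weighted Cauchy-Schwarz inequality to merge the blocks;
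\item[(ii)] the bound $(a+b)^2 \le 2(a^2+b^2)$ to merge the $x$ and $y$ parts;
\item[(iii)] Jensen's inequality to pass from the second moment of the sampled gap to its mean;
\item[(iv)] a lemma \cite[Lemma 2.1]{glv}, proved by applying Jensen's inequality to a convex function built from the support function of $S$, to pass from that mean to the true gap.
\end{enumerate}
None of these appears below. Comparing $s_k$ with the trial step $tu$ gives, for every $t \ge 0$,
\[
v_k^Ts_k + L\|s_k\|^2 \ \le\ t\,v_k^Tu + 2Lt^2 \ .
\]
The right side has mean exactly $-tG(w_k) + 2Lt^2$, and we take $t = G(w_k)/(4L)$. Because one $t$ serves all of the variables, nothing has to be merged. Because the bound is linear in $v_k$, no convexity argument is needed.

\section{Block coordinate extension}\label{sec:block}
Now let $S = S_1 \times \cdots \times S_N$, where each factor is compact and convex and carries its own norm $\|\cdot\|_{X,i}$. A superscript $(i)$ selects block $i$, and $\|x\|_X^2 := \sum_i \|x^{(i)}\|_{X,i}^2$. Following \cite{glv}, replace (A2) and (A4) by these conditions on every block:
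\begin{enumerate}
\item[(A2-B)] $\|\nabla_x^{(i)} f(w,z)\|_{X*,i} \le L_{f,i}$ for all $w \in W$ and all $z$;
\item[(A4-B)] $L$ is known, as is a positive constant $\bar C_i \ge \max\{2L\,\diam(S_i)^2,\ L_{f,i}\,\diam(S_i)\}$.
\end{enumerate}
The block method samples $v_k$ and $\check g_k$ as before. It performs the updates of Steps~(2.) and (4.) separately in every block, with $S_i$, $\|\cdot\|_{X,i}$, $\bar C_i$, $\hat g_k^{(i)}$, $\check g_k^{(i)}$ in the roles of $S$, $\|\cdot\|_X$, $\bar C$, $\hat g_k$, $\check g_k$. Each block therefore has its own step-sizes $\bar\alpha_k^i$ and $\bar\beta_k^i$. The feasibility argument above applies block by block.

\begin{theorem}[Theorem 3.1 of \cite{glv}]\label{thm:block}
Suppose that (A1), (A2-B), (A3), and (A4-B) hold, and take $\bar C := \sum_{i=1}^N \bar C_i$ in Definition~\ref{def:gap}. Then the output of the block method satisfies \eqref{eq:main} for every $K \ge 0$.
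\end{theorem}

\clearpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Proofs in Section 2}

\subsection{Useful Lemmas}
The first lemma collects the two standard estimates that our proof shares with \cite{glv}.

\begin{lemma}\label{lem:model}
Fix $w \in W$, let $v$ be the average of $\nabla f(w,z)$ over $b$ i.i.d.\ samples, and put $\varepsilon := \|v - \nabla F(w)\|_*$. Then $\bbE[\varepsilon^2] \le \kappa^2\sigma^2/b$, and every $s$ with $w + s \in W$ satisfies
\begin{equation}\label{eq:model}
F(w+s) - F(w) \ \le\ v^Ts + \varepsilon\|s\| + \frac{L}{2}\|s\|^2 \ \le\ v^Ts + L\|s\|^2 + \frac{\varepsilon^2}{2L} \ .
\end{equation}
\end{lemma}
\begin{proof}
By duality, $\|\cdot\|_* \le \kappa_1\|\cdot\|_2$ and $\|\cdot\|_2 \le \kappa_2\|\cdot\|_*$. The sampling errors are independent and centered, so (A3) gives
\[
\bbE[\varepsilon^2] \le \kappa_1^2\,\bbE\|v - \nabla F(w)\|_2^2 = \frac{\kappa_1^2}{b}\,\bbE\|\nabla f(w,z) - \nabla F(w)\|_2^2 \le \frac{\kappa^2\sigma^2}{b} \ .
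\]
By (A1), $\nabla F(w + rs)^Ts \le v^Ts + \varepsilon\|s\| + rL\|s\|^2$ for $r \in [0,1]$. Integrating in $r$ gives the first inequality in \eqref{eq:model}, and the second is $(\varepsilon - L\|s\|)^2 \ge 0$.
\end{proof}

The second lemma compares a step of the method with a trial step $\tau d$. It holds for any norm.

\begin{lemma}\label{lem:trial}
Let $C > 0$, and let $D$ be a set of vectors with $2L\|d\|^2 \le C$ for all $d \in D$. Suppose that $\tilde d$ minimizes $g^Td$ over $D$, and let $s := \alpha\tilde d$ with $\alpha := -g^T\tilde d/C$. Then
\[
g^Ts + L\|s\|^2 \ \le\ \tau g^Td + \tfrac12 C\tau^2 \qquad \text{for all } d \in D \text{ and } \tau \ge 0 \ .
\]
\end{lemma}
\begin{proof}
The number $\alpha$ minimizes $\tau \mapsto \tau g^T\tilde d + \frac12 C\tau^2$. Hence
\[
g^Ts + L\|s\|^2 \ \le\ \alpha g^T\tilde d + \tfrac12 C\alpha^2 \ \le\ \tau g^T\tilde d + \tfrac12 C\tau^2 \ \le\ \tau g^Td + \tfrac12 C\tau^2 \ . \qedhere
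\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Condition on everything before iteration $k$. Take $u = (\theta u_x, u_y)$ from \eqref{eq:u} at the point $w_k$, and let $t := G(w_k)/(4L) \ge 0$. Both are fixed before $v_k$ is drawn.

Steps~(2.) and (3.) are instances of Lemma~\ref{lem:trial}, which we apply with the following data:
\[
\begin{array}{c|cccc|cc}
 & g & D & C & \tilde d & d & \tau \\ \hline
\text{Step (2.)} & \hat g_k & S - x_k & \bar C & \tilde x_k - x_k & u_x & \theta t \\
\text{Step (3.)} & \hat h_k & B & 2L & -\tilde y_k & u_y & t
\end{array}
\]
In both rows $\frac12 C\tau^2 = Lt^2$. Adding the two bounds shows that $s_k = \bar w_k - w_k$ satisfies
\begin{equation}\label{eq:key}
v_k^Ts_k + L\|s_k\|^2 \ \le\ t\,v_k^Tu + 2Lt^2 \ .
\end{equation}
Since $v_k$ is unbiased, \eqref{eq:u} shows that the right side has mean $-tG(w_k) + 2Lt^2 = -G(w_k)^2/(8L)$. Applying Lemma~\ref{lem:model} and then removing the conditioning gives
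\begin{equation}\label{eq:progress}
\bbE[F(\bar w_k)] + \frac{\bbE[G(w_k)^2]}{8L} \ \le\ \bbE[F(w_k)] + \frac{\kappa^2\sigma^2}{2Lb_k} \ .
\end{equation}

An alternative direction step, if taken, moves from $\bar w_k$ by $\check s_k := (\bar\beta_kd_k, 0)$. Let $\check v_k$ be the average of the full gradients $\nabla f(\bar w_k,z)$ over the samples of Step~(4.), so that its $x$ part is $\check g_k$. From $0 \le \bar\beta_k \le A_k/\bar C$ and $2L\|d_k\|_X^2 \le \bar C$ we get
\begin{equation}\label{eq:alt}
\check v_k^T\check s_k \ =\ -\bar\beta_kA_k \ \le\ -\bar C\bar\beta_k^2 \ \le\ -2L\|\check s_k\|^2 \ .
\end{equation}
By Lemma~\ref{lem:model}, applied conditionally on everything before Step~(4.), this step raises the expected value of $F$ by at most $\kappa^2\sigma^2/(2Lb_k)$. With or without it, \eqref{eq:progress} therefore yields
\[
\bbE[G(w_k)^2] + 8L\,\bbE[F(w_{k+1})] \ \le\ 8L\,\bbE[F(w_k)] + \frac{4\aAD\kappa^2\sigma^2}{b_k} \ .
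\]
As $F \ge F^*$ on $W$, all of these expectations are finite by induction on $k$. Sum over $k = 0, \ldots, K$, use $F(w_{K+1}) \ge F^*$, and divide by $K+1$ to obtain \eqref{eq:main}. \qed

\section{Proofs in Section 3}

\subsection{Proof of Theorem \ref{thm:block}}
Section~\ref{sec:proof} uses the update rules only through \eqref{eq:key} and the bound $\check v_k^T\check s_k \le -2L\|\check s_k\|^2$, so it is enough to check these two. Keep the same $u$ and $t$. Replace the first row of the table by one row for each block, with
\[
g = \hat g_k^{(i)}, \quad D = S_i - x_k^{(i)}, \quad C = \bar C_i, \quad \tilde d = \tilde x_k^{(i)} - x_k^{(i)}, \quad d = u_x^{(i)}, \quad \tau = \theta t \ .
\]
Inner products and squared norms add over the blocks, and $\sum_i \frac12\bar C_i\theta^2t^2 = Lt^2$. The sum of all rows is thus again \eqref{eq:key}. Likewise, \eqref{eq:alt} holds within each block, with $\bar C_i$ in place of $\bar C$, and summing gives $\check v_k^T\check s_k \le -2L\|\check s_k\|^2$. \qed

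\begin{remark}
With alternative directions on, both theorems remain true with $\aAD = 4/3$ in place of $2$. Insert $\check v_k^T\check s_k \le -2L\|\check s_k\|^2$ into the first inequality of \eqref{eq:model} instead of the second. Step~(4.) then raises $F$ by at most $\varepsilon\|\check s_k\| - \frac{3L}{2}\|\check s_k\|^2 \le \varepsilon^2/(6L)$, where $\varepsilon = \|\check v_k - \nabla F(\bar w_k)\|_*$. This is one third of the amount charged above.
\end{remark}

\end{document}
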